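# The Optimal Error Probability of Fixed-Budget Best-Arm Identification in Sparse Linear Bandits on Every Arm Set

Claude

*Autonomous unpublished manuscript*

## Abstract

We characterize the error probabilities attainable in fixed-budget best-arm identification with an $s$-sparse parameter in $\mathbb R^d$. The arm set is arbitrary, and no compatibility or minimum-signal condition is imposed. Our algorithm, Guided Variance Sampling (GVS), takes any error exponent achievable asymptotically and attains it at every budget $T$. Its leading constant is exact, and its correction depends on $s\log(dT)$ but not on the number of arms. A converse of the same precision shows that the minimax error probability $P_T^*$ and the optimal exponent $E^*$ always satisfy
$$\sqrt{\ln(1/P_T^*)}=\sqrt{TE^*}\pm O\big(\sqrt{s\log(dT)}\big).$$
The order of this correction cannot be improved. We also give an instance-dependent lower bound and prove that every error function satisfying it is attainable up to a factor of two in the exponent. Finally, we give a necessary and sufficient condition for the exponent to be independent of $d$.

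## 1 Introduction

In a stochastic linear bandit, an agent pulls one of $K$ arms at a time and observes a noisy inner product between the arm's feature vector and an unknown parameter. In fixed-budget best-arm identification (BAI), the agent must name the arm with the largest mean after $T$ pulls. Performance is usually summarized by the exponential decay rate of the error probability.

For unstructured bandits, Audibert et al. (2010) and Karnin et al. (2013) analyze elimination algorithms, and Carpentier and Locatelli (2016) give a matching worst-case lower bound. For linear bandits, Katz-Samuels et al. (2020) give an upper bound that depends on the arm set, and Yang and Tan (2022) find the order of the exponent on the worst arm set. Maynard-Zhang et al. (2026) point out that a fixed-budget lower bound depending on the arm set is still missing.

Yavas and Tan (2023) introduce the sparse version of the problem. Their Lasso-OD algorithm selects features from a fixed design and then eliminates arms. Its exponent does not involve $d$, provided that the compatibility constant and the smallest nonzero coefficient are bounded below. Their lower bound is a worst-case one, and they ask for an instance-dependent bound. Their work also leaves open which arm sets admit a dimension-free exponent, and what the best exponent is on a given arm set.

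In general, no algorithm is best at all instances simultaneously (Degenne, 2023), so an answer must describe the whole set of achievable exponents. The closest work treats unstructured bandits. Komiyama et al. (2022) characterize the optimal rate by a limit of deterministic games. Komiyama et al. (2025) show that a one-round game determines it within a factor of two. Both results let $T\to\infty$ with $K$ fixed, so they do not address the sparse regime, where $T$ may be far smaller than $d$ and $K$. Nitinawarat et al. (2013) give asymptotic bounds for finitely many hypotheses. The finite-budget results of Foster et al. (2023) and Balagopalan et al. (2026) cover general structures but lose logarithmic factors in the leading term.

In this paper, we show that the asymptotic exponents describe the high-dimensional problem with their exact constants, as soon as the logarithm of the inverse error probability is large compared with $s\log(dT)$.

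**Contributions.**

1. We design GVS, which attains any asymptotically achievable exponent at any finite budget, under any subgaussian noise (Theorem 1). The correction depends on the actual sparsity of the parameter, which need not be known.
2. We prove the reverse implication: a guarantee at one budget yields an achievable exponent with the same leading constant (Theorem 2). Together, these results determine the minimax error probability on every arm set, with a correction of optimal order (Corollary 1).
3. We give a non-asymptotic, instance-dependent lower bound that is the only obstruction up to a factor of two (Theorem 3). This answers the question of Yavas and Tan, including in the non-sparse case.
4. We characterize dimension-free exponents (Corollary 2 and Theorem 4). On some arm sets the optimal exponent is constant, although selecting features from a fixed design has exponent $O(1/d)$.

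## 2 Problem Formulation

The arm vectors $a(1),\dots,a(K)\in\mathbb R^d$ are known and not all equal. For a parameter $\theta$, let $\mu_k(\theta)=\langle\theta,a(k)\rangle$ and $\Delta_k(\theta)=\max_i\mu_i(\theta)-\mu_k(\theta)$. At time $t\in[T]$, the agent pulls an arm $A_t$ and observes
$$y_t=\mu_{A_t}(\theta)+\epsilon_t,$$
where $\epsilon_t$ is 1-subgaussian conditionally on the past and $A_t$. The agent then outputs $\hat I\in[K]$. *Gaussian noise* means independent $\mathcal N(0,1)$ noise.

**Notation:** $\mathcal P([K])$ is the set of distributions on the arms. For $\nu\in\mathcal P([K])$ and $x\in\mathbb R^K$, let $\|x\|_\nu^2=\sum_k\nu_kx_k^2$. The letter $C$ denotes a universal constant that may change between appearances. For $r\in[d]$, let
$$S_r=r\ln\frac{6edT}{r},\qquad S(\theta)=S_{\max\{1,\|\theta\|_0\}}.$$
Note that $S_r$ increases with $r$ and that $S_1>2.7$.

**Model assumptions:** The parameter lies in a known nonempty set $\Theta$ on which $\|\mu(\theta)\|_\infty\le1$. The set is otherwise arbitrary, so it can encode a sparsity level, a minimum signal or a minimum gap. Whenever we refer to the best arm $i^*(\theta)$, we assume that it is unique for every $\theta\in\Theta$.

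**Definition 1.** A *profile* is a function $e:\Theta\times[K]\to[0,\infty)$. It is *achievable* if some sequence of algorithms, one for each budget, satisfies
$$\limsup_{T\to\infty}\frac1T\ln\mathbb P_\theta[\hat I=J]\le-e(\theta,J)\qquad\text{for all }\theta\in\Theta,\ J\in[K]$$
under Gaussian noise. An *exponent* $E:\Theta\to[0,\infty)$ is achievable if the profile $E(\theta)1\{J\ne i^*(\theta)\}$ is achievable.

The convergence in this definition may be arbitrarily slow and need not be uniform in $\theta$.

## 3 Our Algorithm: Guided Variance Sampling

GVS has two components. A *guide* plays a noiseless game and makes the final recommendation. A distribution over sparse hypotheses chooses the real pulls and supplies the guide with forecasts.

### 3.1 Motivation for GVS

An algorithm with a good asymptotic exponent may need to estimate all $K$ means, so it cannot be run when $T\ll K$. We therefore run a noiseless version of it on forecasts. It errs only if the forecasts appear to rule out the true parameter.

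GVS *raises* the weight of a hypothesis when the forecasts count against it, and lowers the weight when real rewards count against it. It always pulls the arm whose mean has the largest variance under these weights. On average over the weights, real evidence then accumulates at least as fast as the guide's evidence.

Steering a system alongside an idealized copy is the "control with a guide" of Krasovskii and Subbotin (1988). The weights are related to defensive forecasting (Vovk et al., 2005).

### 3.2 The Guide

The following game is the multi-batch game of Komiyama et al. (2022), written for profiles.

**Definition 2.** In each round $t\in[T]$, nature reveals $x_t\in[-1,1]^K$, and the agent then chooses $\nu_t\in\mathcal P([K])$. At the end, the agent names an arm $J$. A *$T$-round guide for $e$* is a deterministic strategy that always ensures
$$\frac12\sum_{t=1}^T\|x_t-\mu(\theta)\|_{\nu_t}^2\ \ge\ T\,e(\theta,J)\qquad\text{for all }\theta\in\Theta. \tag{1}$$

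### 3.3 The Hypotheses

Fix $r\in[d]$. The mean vectors in $[-1,1]^K$ generated by one support of size $r$ form the unit ball, in the supremum norm, of a space of dimension at most $r$. By the volume bound, this ball has a $1/T$-net of size at most $(3T)^r$. The union of these nets over all supports is a set $\mathcal F_r\subset[-1,1]^K$ with
$$|\mathcal F_r|\le(3edT/r)^r=2^{-r}e^{S_r}. \tag{2}$$
Let $\mathcal F$ be the disjoint union of the $\mathcal F_r$, and put $\pi(f)=e^{-S_r}$ for $f\in\mathcal F_r$. Then $\sum_f\pi(f)\le1$.

### 3.4 GVS Algorithm

**Algorithm 1: Guided Variance Sampling**

**Input:** budget $T$, arm vectors, a $T$-round guide, and $\eta\in(0,1)$.

1. Set $\lambda=\eta/(2C_0)$, with the universal constant $C_0\ge1$ from Appendix B. Set $p_1\propto\pi$.
2. For $t=1,\dots,T$:
   - Compute the forecast $x_t=\sum_fp_t(f)f$.
   - Round its entries to the nearest multiples of $1/T$, give the result to the guide, and receive $\nu_t$.
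   - Pull $A_t\in\arg\max_k\operatorname{Var}_{f\sim p_t}(f_k)$ and observe $y_t$.
   - Update
   $$p_{t+1}(f)\propto p_t(f)\exp\Big\{\tfrac\lambda2\big[(1-\eta)\|f-x_t\|_{\nu_t}^2-(y_t-f_{A_t})^2\big]\Big\}.$$

**Output:** the arm named by the guide.

The allocations $\nu_t$ are never sampled from. They enter only through the weights. Because of the rounding, the guide has finitely many possible inputs, so no measurability issue arises.

## 4 Main Results

### 4.1 Asymptotic Exponents Hold at Every Budget

The first lemma adapts the converse of Komiyama et al. (2022).

**Lemma 1.** *An achievable profile has a $T$-round guide for every $T$.*

**Theorem 1.** *Run GVS with a $T$-round guide for $e$. For every $\theta\in\Theta$ and every conditionally 1-subgaussian noise,*
$$\mathbb E_\theta\exp\big\{(1-\eta)\,T\,e(\theta,\hat I)\big\}\le\exp\{CS(\theta)/\eta\}. \tag{3}$$
*In particular, for every achievable exponent $E$, every $T$ and every $\eta\in(0,1)$, GVS with a suitable guide satisfies*
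$$\mathbb P_\theta[\hat I\ne i^*(\theta)]\le\exp\Big\{-(1-\eta)\,T E(\theta)+\frac{CS(\theta)}{\eta}\Big\}\qquad\text{for all }\theta\in\Theta. \tag{4}$$

The proofs are in Appendices A and B. The bound has no factor of $K$, no rounding penalty and no minimum budget.

Taking $\eta=(T+1)^{-1/2}$ in (3) shows that a profile is achievable *if and only if* it has a guide for every $T$. It also shows that every profile achievable under Gaussian noise is achievable under all subgaussian noise.

### 4.2 A Converse and the Optimal Error Probability

In this subsection, every parameter in $\Theta$ is $s$-sparse.

**Theorem 2.** *Let $L:\Theta\to[0,\infty)$ be bounded. Suppose that, at one budget $T$, some algorithm satisfies $\mathbb P_\theta[\hat I\ne i^*(\theta)]\le e^{-L(\theta)}$ for all $\theta\in\Theta$ under Gaussian noise. Then, for every $\eta\in(0,1)$, the exponent*
$$E(\theta)=\frac1T\Big((1-\eta)L(\theta)-\frac{6S_s}{\eta}\Big)_+$$
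*is achievable.*

The proof is in Appendix C. Repeating the algorithm and taking a majority vote would guarantee only about half of this exponent.

Now suppose that at least two arms occur as best arms in $\Theta$. Under Gaussian noise, let
$$P_T^*=\inf_{\text{algorithms}}\ \sup_{\theta\in\Theta}\mathbb P_\theta[\hat I\ne i^*(\theta)].$$
Let $E^*$ be the supremum of the achievable constant exponents. Let $E_T$ be the supremum of the constant exponents that have a $T$-round guide.

**Corollary 1.** *For every arm set and every $T$,*
$$\Big|\sqrt{\ln(1/P_T^*)}-\sqrt{TE^*}\Big|\le C\sqrt{S_s}. \tag{5}$$
*Moreover, $0\le\sqrt{E_T}-\sqrt{E^*}\le C\sqrt{S_s/T}$.*

*Proof.* Let $\ell=\ln(1/P_T^*)$. It is finite, by (6) below with a two-point prior. Theorems 1 and 2 give, for all $\eta\in(0,1)$,
$$\ell\ge(1-\eta)TE_T-CS_s/\eta,\qquad TE^*\ge(1-\eta)\ell-6S_s/\eta.$$
If nonnegative numbers satisfy $\alpha\ge(1-\eta)\beta-\gamma/\eta$ for all $\eta\in(0,1)$, then $\sqrt\alpha\ge\sqrt\beta-2\sqrt\gamma$. This is trivial when $\beta\le4\gamma$, and otherwise follows by taking $\eta=\sqrt{\gamma/\beta}$. Applying it twice, and using $E^*\le E_T$ from Lemma 1, we get
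$$\sqrt{TE^*}\le\sqrt{TE_T}\le\sqrt\ell+C\sqrt{S_s}\le\sqrt{TE^*}+C'\sqrt{S_s}$$
with universal $C$ and $C'$. ∎

Thus $\ln(1/P_T^*)=(1+o(1))TE^*$ along any sequence of problems with $TE^*/S_s\to\infty$, however fast $K$ grows. The second statement bounds the rate at which the deterministic games converge to $E^*$.

### 4.3 An Instance-Dependent Lower Bound and Its Attainability

A *prior* is a finitely supported distribution $p$ on $\Theta$. For $L:\Theta\to[0,\infty)$, consider the condition
$$\min_{J\in[K]}\mathbb E_{\theta\sim p}\big[L(\theta)1\{i^*(\theta)\ne J\}\big]\le\frac T2\max_{k\in[K]}\operatorname{Var}_{\theta\sim p}\big(\mu_k(\theta)\big)+1\quad\text{for every prior }p. \tag{6}$$

**Theorem 3.**

*(i) If an algorithm with budget $T$ has error probability at most $e^{-L(\theta)}$ for all $\theta\in\Theta$ under Gaussian noise, then (6) holds.*

*(ii) If (6) holds, then for every $\eta\in(0,1)$, GVS with a suitable guide has error probability at most*
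$$\exp\Big\{-(1-\eta)\frac{L(\theta)}2+\frac{CS(\theta)}\eta\Big\}\qquad\text{for all }\theta\in\Theta.$$

The proof is in Appendix D. Part (i) averages the standard change-of-measure inequality (Kaufmann et al., 2016). The substance is part (ii), which says that no other lower-bound argument can improve on (6) by more than a factor of two, apart from the correction term.

For any hardness parameter $H:\Theta\to(0,\infty)$, such as the $H_{2,\mathrm{lin}}$ used by Yavas and Tan, define
$$V(H)=\inf_p\frac{\max_k\operatorname{Var}_p(\mu_k)}{2\min_J\mathbb E_p\big[1\{i^*\ne J\}/H\big]},$$
where the infimum is over priors with a positive denominator. This ratio resembles the reciprocal of the information ratio of Russo and Van Roy (2016).

**Corollary 2.** *Let $c^*(H)$ be the supremum of the $c$ for which $c/H$ is achievable. Then $V(H)/2\le c^*(H)\le V(H)$.*

*Proof.* For the upper bound, fix a prior, apply part (i) on its support, divide by $T$, and let $T\to\infty$. For the lower bound, take any finite $c\le V(H)$ and apply part (ii) with $L=cT/H$ and $\eta=(T+1)^{-1/2}$. ∎

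Hence a family of problems has exponent $\Omega(1/H)$, uniformly in $d$, exactly when $V(H)$ is bounded away from zero.

The factor two cannot be removed from this formula. Take $H\equiv1$ and two parameters with different best arms, whose mean vectors are at supremum distance $\delta$. Then $V=\delta^2/4$. Showing their midpoint to a one-round guide gives $c^*\le\delta^2/8$.

### 4.4 A Geometric Criterion for Dimension-Free Exponents

Let $D_r$ be the smallest $D$ for which some $\nu\in\mathcal P([K])$ satisfies
$$\max_{i,k}\langle v,a(i)-a(k)\rangle^2\le D\,\|\mu(v)\|_\nu^2\qquad\text{whenever }\|v\|_0\le r.$$
This is a sparse analogue of the value of the G-optimal design. Let $\Theta$ contain all $s$-sparse parameters with means in $[-1,1]$. Let $c_s$ be the supremum of the $c$ for which the profile $c\,\Delta_J(\theta)^2$ is achievable.

**Theorem 4.** *For every arm set,*
$$\frac1{8D_{2s}}\le c_s\le\frac2{D_s}.$$
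*Consequently, a family of arm sets satisfies $\inf c_s>0$ for every $s$ if and only if it satisfies $\sup D_s<\infty$ for every $s$.*

*Proof.* Suppose that $c\Delta_J^2$ is achievable, and show $x_1=0$ to its one-round guide. We obtain $\nu$ and $J$ with $\|\mu(v)\|_\nu^2\ge2c\,\Delta_J(v)^2$ on $\Theta$. By homogeneity, this holds for all $s$-sparse $v$. The range of $\mu(v)$ equals $\Delta_J(v)+\Delta_J(-v)$, so $D_s\le2/c$.

Conversely, let a guide always choose the allocation $\nu$ that defines $D_{2s}$. Let $\bar x$ be the average of the $x_t$, and let $\hat\theta$ minimize $\|\bar x-\mu(\cdot)\|_\nu$ over $s$-sparse vectors. The guide names a best arm $J$ of $\hat\theta$. For $\theta\in\Theta$,
$$\Delta_J(\theta)^2\le D_{2s}\|\mu(\theta-\hat\theta)\|_\nu^2\le4D_{2s}\|\bar x-\mu(\theta)\|_\nu^2\le\frac{4D_{2s}}T\sum_t\|x_t-\mu(\theta)\|_\nu^2.$$
This is (1) for the profile $\Delta_J^2/(8D_{2s})$, which is therefore achievable by Theorem 1. ∎

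For arms in $[-1,1]^d$ with compatibility constant $\phi^2$ at sparsity $2s$, Hölder's inequality gives $D_{2s}\le8s/\phi^2$. Compatibility is therefore one sufficient condition for the criterion. For $s=d$, the theorem agrees with the $d\log(1/\delta)/\varepsilon^2$ term that Maiti et al. (2026) establish for finding an $\varepsilon$-best arm.

## 5 Examples

### 5.1 Selecting Features from a Fixed Design Can Lose a Factor of $d$

Let $K=d$, and let $\Theta$ consist of the $d$ standard basis vectors. Set $a(k)_j$ equal to $0$, $1$ or $1/2$ according as $k<j$, $k=j$ or $k>j$. The $j$th basis vector then has best arm $j$. This is a form of noisy binary search.

For a prior $p$, let $q=1-\max_jp_j$ and let $k$ be a median of $p$. Two independent draws give different values of $\mu_k$ with probability at least $\min\{1/2,q\}\ge q/2$. Different values are at least $1/2$ apart, so $\operatorname{Var}_p(\mu_k)\ge q/16$. Corollary 2 gives $E^*\ge1/64$ for every $d$.

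Now consider any rule that selects at most $m\le d/2$ features from a fixed design. Some window of $2m$ consecutive arms receives at most $4mT/d$ pulls. The corresponding $2m$ parameters have equal means outside this window, so their pairwise divergences are at most $2mT/d$. Under any one of them, some feature $j$ in the window is omitted with probability at least $1/2$. By the binary inequality in Appendix D, feature $j$ is omitted with probability at least $\frac14e^{-4mT/d}$ when it is the true support.

### 5.2 The Correction in Corollary 1 Has the Optimal Order

Let $s\le\sqrt d$ with $d$ large. By the Gilbert–Varshamov bound, there is a set $\mathcal C$ of $s$-sparse unit vectors with pairwise distances at least $1/2$ and $\ln|\mathcal C|\asymp s\ln d$. Draw $m=\lceil C_1\ln|\mathcal C|\rceil$ standard Gaussian vectors $g_i$. For a large constant $C_1$, the chi-squared tail bound shows that, with probability at least $1-1/|\mathcal C|$,
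$$\frac1m\sum_i\langle g_i,\theta-\theta'\rangle^2\ge\frac18\qquad\text{for all distinct }\theta,\theta'\in\mathcal C.$$

Let $\Theta=\{\theta\in\mathcal C:\max_i|\langle g_i,\theta\rangle|\le C_2\}$. For a large constant $C_2$, each element of $\mathcal C$ belongs to $\Theta$ with probability at least $|\mathcal C|^{-1/2}$. Some outcome therefore has both the separation above and $|\Theta|\ge|\mathcal C|^{1/2}-1$.

Take as arms the elements of $\Theta$ and the vectors $g_i/(2C_2)$. All means lie in $[-1,1]$, and each $\theta$ is its own best arm. A guide that allocates uniformly to the Gaussian arms and names the parameter whose means are nearest to $\bar x$ gives $E^*\ge1/(256C_2^2)$.

Each pull carries at most $1/2$ nat of information. Fano's inequality therefore gives $P_T^*\ge1/2$ at $T=\lfloor\frac12\ln|\Theta|\rfloor$. At this budget, the left side of (5) is at least a constant multiple of $\sqrt{s\ln d}\asymp\sqrt{S_s}$.

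## 6 Conclusion

On every arm set, the error probabilities attainable at a finite budget agree with the asymptotically achievable exponents, up to a correction governed by $s\log(dT)$. A deterministic game describes these exponents exactly, and a variance inequality describes them within a factor of two.

The results are information-theoretic. GVS keeps exponentially many weights, a guide may be hard to compute, and the constant in the correction is large. Finding efficient implementations for structured arm sets remains open.

## A Proof of Lemma 1

Fix $T$ and a finite set $\Theta_0\subseteq\Theta$. Let $G(\theta)$ be the left side of (1), and define
$$v=\inf_{x_1}\sup_{\nu_1}\cdots\inf_{x_T}\sup_{\nu_T}\ \max_J\min_{\theta\in\Theta_0}\big[G(\theta)-Te(\theta,J)\big].$$
We claim that $v\ge0$. Otherwise, backward induction gives $\gamma>0$ and a strategy for nature that keeps the final max-min at most $-2\gamma$.

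Take the achieving algorithm with budget $nT$. We may assume that it uses its whole budget. Divide its pulls into $T$ blocks of length $n$, and let $\nu_t$ be its empirical allocation in block $t$. During block $t$, answer a pull of arm $k$ with an $\mathcal N(x_{t,k},1)$ reward, where $x_t$ is nature's reply to $\nu_1,\dots,\nu_{t-1}$. The resulting law $\mathbb Q$ satisfies
$$\ln\frac{d\mathbb P_\theta}{d\mathbb Q}=Z_\theta-nG(\theta),$$
where $Z_\theta$ is a sum of martingale differences under $\mathbb Q$, with variance at most $4nT$.

For large $n$, Chebyshev's inequality shows that, with $\mathbb Q$-probability at least $1/2$, we have $Z_\theta\ge-\gamma n$ for all $\theta\in\Theta_0$. On every run, some $\theta\in\Theta_0$ has $G(\theta)\le Te(\theta,\hat I)-2\gamma$. Hence some pair $(\theta,J)$ satisfies
$$\mathbb P_\theta[\hat I=J]\ge\frac{\exp\{-nTe(\theta,J)+\gamma n\}}{2K|\Theta_0|}.$$
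One pair occurs for infinitely many $n$, which contradicts achievability. This proves the claim.

For every finite $\Theta_0$ and every $\gamma>0$, the agent therefore has a strategy that satisfies (1) on $\Theta_0$ with additive slack $\gamma$. The set of all strategies is a product of simplices and finite sets, so it is compact by Tychonoff's theorem. Each constraint, indexed by $\theta$, $\gamma$ and a sequence of nature's moves, is closed. These constraints have the finite intersection property, so one strategy satisfies all of them. It is a guide. ∎

## B Proof of Theorem 1

Fix $\theta\in\Theta$. Choose $f^\circ\in\mathcal F$ with $\|f^\circ-\mu(\theta)\|_\infty\le1/T$ and $\pi(f^\circ)=e^{-S(\theta)}$. Define
$$z_t=y_t-x_{t,A_t},\qquad u_t(f)=f_{A_t}-x_{t,A_t},\qquad g_t(f)=\|f-x_t\|_{\nu_t}^2,$$
$$r_t(f)=z_tu_t(f)-\tfrac12u_t(f)^2+\tfrac{1-\eta}2g_t(f),\qquad \Phi_t=\sum_f\pi(f)\exp\Big\{\lambda\sum_{\tau\le t}r_\tau(f)\Big\}.$$
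The exponent in the update of GVS differs from $\lambda r_t(f)$ by a term independent of $f$. Therefore $\Phi_t/\Phi_{t-1}=\mathbb E_{f\sim p_t}e^{\lambda r_t(f)}$.

**Step 1: one update.** We suppress the index $t$. Let $\sigma^2=\max_k\operatorname{Var}_p(f_k)\le1$. The choices of the forecast and the arm give
$$\mathbb E_pu=0,\qquad \mathbb E_pu^2=\sigma^2,\qquad \mathbb E_pg\le\sigma^2.$$
Since $u^2$ and $g$ lie in $[0,4]$, we have $r^2\le2z^2u^2+2(u^2+g)$. Consequently,
$$\mathbb E_pr\le-\eta\sigma^2/2,\qquad |r|\le2|z|+2,\qquad \mathbb E_pr^2\le(2z^2+4)\sigma^2.$$

Put $h=\lambda^{-1}\ln\mathbb E_pe^{\lambda r}+\eta\sigma^2/2$. The inequalities $e^v\le1+v+v^2e^{|v|}/2$ and $\ln(1+v)\le v$, together with $\lambda\le1$, give
$$h\le\lambda\sigma^2(z^2+2)e^{2|z|+2}.$$
We also have $h\le2|z|+3$. Since $e^h\le1+h_+e^{h_+}$, it follows that
$$\Big(\frac{\Phi_t}{\Phi_{t-1}}\Big)^{1/\lambda}\le e^{-\eta\sigma^2/2}\Big(1+\lambda\sigma^2(z^2+2)e^{4|z|+5}\Big). \tag{7}$$

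**Step 2: a supermartingale.** Let $u_t^\circ=u_t(f^\circ)$ and
$$W_t=\exp\{-\epsilon_tu_t^\circ-(u_t^\circ)^2/2\}.$$
Write $\mathbb E_t$ for expectation conditional on the history before $y_t$. This history determines $\sigma_t$ and $u_t^\circ$.

Subgaussianity gives $\mathbb E_tW_t\le1$. Also, $W_t\le e^{2|\epsilon_t|}$ and $|z_t|\le|\epsilon_t|+2$. Since $\mathbb E_te^{b|\epsilon_t|}\le2e^{b^2/2}$ for all $b$, there is a universal $C_0\ge1$ with
$$\mathbb E_t\big[W_t(z_t^2+2)e^{4|z_t|+5}\big]\le C_0.$$
With $\lambda=\eta/(2C_0)$, inequality (7) yields
$$\mathbb E_t\big[W_t(\Phi_t/\Phi_{t-1})^{1/\lambda}\big]\le e^{-\eta\sigma_t^2/2}(1+\eta\sigma_t^2/2)\le1.$$
Thus $M_t=\Phi_t^{1/\lambda}\prod_{\tau\le t}W_\tau$ is a supermartingale with $M_0\le1$.

**Step 3: the noise cancels.** Let $b_t=\mu_{A_t}(\theta)-f^\circ_{A_t}$. Then $|b_t|\le1/T$ and $z_t=\epsilon_t+u_t^\circ+b_t$, so
$$r_t(f^\circ)+\ln W_t=b_tu_t^\circ+\tfrac{1-\eta}2g_t(f^\circ).$$
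Keeping only the term of $f^\circ$ in $\Phi_T$, we obtain
$$\ln M_T\ge-\frac{S(\theta)}\lambda-2+\frac{1-\eta}2\sum_tg_t(f^\circ).$$

The guide satisfies (1) for the rounded forecasts. Replacing them by $x_t$, and $\mu(\theta)$ by $f^\circ$, changes each squared difference by at most $8/T$. Hence $\frac12\sum_tg_t(f^\circ)\ge Te(\theta,\hat I)-4$. Since $\mathbb E_\theta M_T\le1$,
$$\mathbb E_\theta\exp\{(1-\eta)Te(\theta,\hat I)\}\le\exp\{2C_0S(\theta)/\eta+6\}.$$
This proves (3). Lemma 1 and Markov's inequality give (4). ∎

## C Proof of Theorem 2

Write $S=S_s$ and $b=2(S+1)/\eta$.

**Step 1: representatives.** Using $\mathcal F_s$, partition $\Theta$ into at most $|\mathcal F_s|$ cells, within each of which the mean vectors are at supremum distance at most $2/T$. In each cell, choose $\theta_1$ with $L(\theta_1)$ within $1$ of the supremum of $L$ on that cell. Choose $\theta_2$ in the same way among the members whose best arm differs from $i^*(\theta_1)$, if there are any.

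The chosen points form a set $\Theta_0$ with $|\Theta_0|\le e^S$, by (2). Whenever $J\ne i^*(\theta)$, the cell of $\theta$ contains some $\theta'\in\Theta_0$ with
$$i^*(\theta')\ne J,\qquad L(\theta')\ge L(\theta)-1. \tag{8}$$
Indeed, take $\theta_1$ if $i^*(\theta_1)\ne J$, and take $\theta_2$ otherwise.

**Step 2: a finite game.** In each of $T$ rounds, the agent *first* picks an arm $A_t$. Nature then answers with a multiple $x_t$ of $1/T$ in $[-1,1]$. Put $G(\theta)=\frac12\sum_t(x_t-\mu_{A_t}(\theta))^2$. The agent finally names $J$, and wins if
$$(1+\eta)G(\theta)\ge L(\theta)-b\qquad\text{for all }\theta\in\Theta_0\text{ with }i^*(\theta)\ne J.$$
The game is finite and has perfect information, so one player has a deterministic winning strategy.

Suppose that nature has one. Run the given algorithm against it with rewards $x_t+\xi_t$, where the $\xi_t$ are independent standard Gaussians. The resulting law $\mathbb Q$ satisfies
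$$\ln\frac{d\mathbb P_\theta}{d\mathbb Q}=Z_\theta-G(\theta),\qquad Z_\theta=\sum_t\xi_t(\mu_{A_t}(\theta)-x_t).$$
Since $\mathbb E_{\mathbb Q}\exp\{-\eta Z_\theta-\eta^2G(\theta)\}=1$, Markov's inequality and a union bound show that, with probability at least $1-e^{-1}$,
$$Z_\theta\ge-\eta G(\theta)-(S+1)/\eta\qquad\text{for all }\theta\in\Theta_0.$$

Nature wins every run. Hence there are a fixed $\theta\in\Theta_0$ and an event of $\mathbb Q$-probability at least $(1-e^{-1})e^{-S}>e^{-S-1}$ on which $\hat I\ne i^*(\theta)$ and
$$Z_\theta-G(\theta)\ge-L(\theta)+b-(S+1)/\eta\ge-L(\theta)+S+1.$$
This event has $\mathbb P_\theta$-probability greater than $e^{-L(\theta)}$, a contradiction. So the agent has a winning strategy.

Within a cell, $G$ varies by at most $4$. By (8), the winning strategy ensures
$$G(\theta)\ge(1-\eta)L(\theta)-b-5\qquad\text{for all }\theta\in\Theta\text{ with }i^*(\theta)\ne J. \tag{9}$$

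**Step 3: large budgets.** Given a budget $T'$, let $n=\lfloor T'/T\rfloor$ and follow the winning strategy. When it picks $A_t$, pull that arm $n$ times. Clip the sample mean $\bar y_t$ to $[-1,1]$, round it to the grid, and use the result as $x_t$.

Clipping does not increase the distance to $\mu_{A_t}(\theta)$, and rounding changes $G$ by at most $2$. By (9), an error implies
$$\frac12\sum_t(\bar y_t-\mu_{A_t}(\theta))^2\ge(1-\eta)L(\theta)-b-7\ge(1-\eta)L(\theta)-\frac{6S}\eta.$$
Under Gaussian noise, $n\sum_t(\bar y_t-\mu_{A_t}(\theta))^2$ is chi-squared with $T$ degrees of freedom. As $T'\to\infty$ with $T$ fixed, the error probability is therefore at most $\exp\{-T'E(\theta)+o(T')\}$. ∎

## D Proof of Theorem 3

**Part (i).** We use the following consequence of data processing. If an event has probability $q$ under $\mathbb Q$ and at most $\delta$ under $\mathbb P$, then
$$\mathrm{KL}(\mathbb Q\|\mathbb P)\ge q\ln(1/\delta)-\ln2.$$

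Fix a prior $p$, and let $\mathbb Q$ be the law of the experiment with mean vector $x=\mathbb E_p\mu(\theta)$. Let $N_k$ be the number of pulls of arm $k$. Then
$$L(\theta)\,\mathbb Q[\hat I\ne i^*(\theta)]-\ln2\le\mathrm{KL}(\mathbb Q\|\mathbb P_\theta)=\frac12\sum_k\mathbb E_{\mathbb Q}[N_k]\,(x_k-\mu_k(\theta))^2.$$
Average over $p$. The right side is at most $\frac T2\max_k\operatorname{Var}_p(\mu_k)$. The first term on the left becomes $\sum_J\mathbb Q[\hat I=J]\,\mathbb E_p[L\,1\{i^*\ne J\}]$, which is at least the minimum in (6).

**Part (ii).** Fix $x\in[-1,1]^K$. For $\nu,q\in\mathcal P([K])$, define
$$\Psi(\nu,q;\theta)=\frac T2\|x-\mu(\theta)\|_\nu^2-L(\theta)\big(1-q_{i^*(\theta)}\big).$$
Since $\mathbb E_p(x_k-\mu_k)^2\ge\operatorname{Var}_p(\mu_k)$, condition (6) gives $\max_{\nu,q}\mathbb E_p\Psi\ge-1$ for every prior.

The function $\Psi$ is affine in $(\nu,q)$. By the minimax theorem, each finite subset of $\Theta$ admits a pair $(\nu,q)$ with $\Psi\ge-1$ on that subset. By compactness, one pair $(\nu(x),q(x))$ satisfies $\Psi\ge-1$ on all of $\Theta$.

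The guide answers $x_t$ with $\nu(x_t)$. At the end, it names an arm $J$ that maximizes $\bar q=\frac1T\sum_tq(x_t)$. If $J\ne i^*(\theta)$, then $\bar q_{i^*(\theta)}\le1/2$. Averaging the inequalities $\Psi\ge-1$ over the rounds gives
$$\frac12\sum_t\|x_t-\mu(\theta)\|_{\nu_t}^2\ge L(\theta)\big(1-\bar q_{i^*(\theta)}\big)-1\ge\frac{L(\theta)}2-1.$$
This is a $T$-round guide for the exponent $(L/2-1)_+/T$. Inequality (3) and Markov's inequality complete the proof. ∎
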